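\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\all}{\mathrm{all}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cX}{\mathcal X}
\newcommand{\cA}{\mathcal A}
\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\DeclareMathOperator*{\argmin}{argmin}
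\allowdisplaybreaks

\title{\huge Minimax Coverage Dependence for KL-Regularized Contextual Bandits and RLHF}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhao, Ye, Gu and Zhang showed that two stages of sampling learn an $\epsilon$-optimal policy for a KL-regularized contextual bandit from $O((\eta/\epsilon+\eta^2D^2)\log N)$ samples. Here $1/\eta$ is the regularization strength, $N$ is the size of the reward class, and $D$ is a coverage coefficient that controls the reward error at every context and action. We replace $D$ by a smaller coefficient $D_q$, which controls only the $q$-th moment of the error under the optimal policy, and we determine the minimax sample complexity up to universal constants for every $q\in[2,\infty]$. The dependence on coverage can be made additive if and only if $q>2$. At $q=\infty$, the term $\eta^2D^2$ improves to $\eta^2D^2/\log^2(e+\eta\epsilon D^2)$, which is optimal. At $q=2$, we obtain the rate $\Theta(\eta C\log N/(\epsilon\log C))$ for small $\epsilon$ under a density-ratio coefficient $C$. This gives a negative answer to their question of whether global or local policy coverage can enter additively. One two-stage algorithm attains all of these rates without knowing $q$ or $D_q$. The lower bounds apply to fully adaptive algorithms, provided that $\eta$ and $\log N$ are at least logarithmic in the coverage. The results extend to preference feedback, where we also prove that the exponential dependence on the reward range is unavoidable.
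\end{abstract}

\section{Introduction}

Reinforcement learning from human feedback (RLHF) trains a language model to earn a high reward while paying a Kullback--Leibler (KL) penalty for moving away from a reference policy $\pi_0$ \citep{ouyang}. The standard model of this procedure is the KL-regularized contextual bandit \citep{xiong}, with prompts as contexts and responses as actions. \citet{zhao24} found that the penalty reduces the number of samples needed for accuracy $\epsilon$ from order $1/\epsilon^2$ to order $1/\epsilon$. Their algorithm, two-stage mixed-policy sampling (TMPS), collects one batch from $\pi_0$ and a second batch from the policy fitted to the first. For a class of $N$ rewards of constant scale, it needs
\begin{equation}\label{eq:old}
O\big((\eta/\epsilon+\eta^2D^2)\log(N/\delta)\big)
\end{equation}
samples to succeed with probability $1-\delta$. The data coverage coefficient $D^2$ enters additively: it does not multiply $1/\epsilon$.

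The assumption behind \eqref{eq:old} is strong. It asks that data from $\pi_0$ determine the reward of every response to every prompt, including responses that a good policy would almost never give. Offline methods only need coverage of the optimal policy, but their coefficient multiplies $1/\epsilon$ \citep{zhao26}. This leads to our first question:
\begin{center}
\emph{How much coverage is needed for the dependence on coverage to be additive?}
\end{center}
\citet{zhao24} left open a case of this question, namely whether a global or local bound on the density ratio $\pi/\pi_0$ is enough.

Moreover, the lower bound that accompanies \eqref{eq:old} does not grow with the coverage coefficient, and the recent comparison in \citet[Table 1]{ji26a} lists \eqref{eq:old} as having no matching lower bound. So we also ask:
\begin{center}
\emph{What is the exact cost of limited coverage when the learner may sample adaptively?}
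\end{center}

We answer both questions using a family of coefficients $D_q\le D$, $q\in[2,\infty]$. The coefficient $D_q$ compares the $L_q$ norm of a reward error under the optimal policy with its $L_2$ norm under $\pi_0$. Over problems with $D_q^2\le H$, the minimax sample complexity is $\Theta(\Psi_q(H)\log(N/\delta))$, where
\begin{equation}\label{eq:psi}
\Psi_q(H)=\min\bigg\{\frac{H}{\epsilon^2},\ \frac\eta\epsilon+\frac{H}{\epsilon^{2/q}}\Big(\frac\eta\ell\Big)^{2-2/q}\bigg\},
\qquad \ell=\log\big(e+H(\eta\epsilon)^{1-2/q}\big).
\end{equation}

\subsection{Our Contributions}

\begin{itemize}[leftmargin=*]
\item We give a two-stage algorithm with sample complexity $O(\Psi_q(H)\log(N/\delta))$ for all $q$ simultaneously (Theorem~\ref{thm:upper}). Thus any moment above the second, under the optimal policy alone, gives an additive dependence on coverage, even if $D=\infty$. Under the assumption of \eqref{eq:old}, our analysis also improves the guarantee of TMPS itself.
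\item We prove a lower bound for all adaptive algorithms that matches jointly in $\eta,\epsilon,H,q,N$ and $\delta$, with no logarithmic gap (Theorem~\ref{thm:lower}). Its main conditions are $\eta\ge40\ell$ and $N\ge H^4$.
\item We show that global and local policy coverage cannot enter additively. The known bound $\eta C\log N/\epsilon$ can be improved by a factor $\log C$ and no more (Corollary~\ref{cor:local}).
\item In Section~\ref{sec:pref} we obtain the same rate from preference feedback when the reward range $B$ is constant. For general $B$, we show that the factor $e^B$ in the leading term is necessary even with constant coverage.
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Coefficient at most $H$ & Previous upper bound & This work (upper and lower)\\
\midrule
$D^2$ & $\eta/\epsilon+\eta^2H$ \citep{zhao24} & $\eta/\epsilon+\eta^2H/\log^2(e+\eta\epsilon H)$\\
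$D_q^2$, $2<q\le\infty$ & --- & $\eta/\epsilon+H\epsilon^{-2/q}(\eta/\ell)^{2-2/q}$\\
$C_\GL$ or $C_{\rho_\KL}$ & $\eta H/\epsilon$ \citep{zhao24} & $\eta H/(\epsilon\log H)$\\
$D_{\pi^*}^2$ & $\eta H/\epsilon$, offline \citep{zhao26} & $\eta H/(\epsilon\log H)$\\
\bottomrule
\end{tabular}
\caption{Sample complexity for general reward classes when $B=1$ and $\eta\epsilon\le1$, omitting constants and the factor $\log(N/\delta)$. The coefficients are defined in Section~\ref{sec:setup}.}
\end{table}

\subsection{Previous Understanding of Coverage under KL Regularization}

Coverage is best understood offline. \citet{zhao26} proved an upper bound $\widetilde O(\eta D_{\pi^*}^2\log N/\epsilon)$ and a lower bound $\Omega(\eta C^*\log N/\epsilon)$ in terms of two single-policy coefficients, and \citet{ji26b} settled the tabular case up to logarithmic factors. \citet{liu26} treated Markov decision processes and showed that the plug-in estimator can fail under single-policy coverage. These lower bounds fix the sampling distribution, so they do not apply to a learner who chooses its actions.

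With online data, \citet{song} introduced the local coverage condition that appears below. For linear softmax policies, \citet{foster} studied the computational role of coverage, and \citet{kim} showed how coverage improves along on-policy iterations. Our concern is the sample complexity for arbitrary reward classes.

\section{Additional Related Work}

\paragraph{Online KL-Regularized Learning} Optimism gives logarithmic regret proportional to the eluder dimension \citep{zhao25}. Greedy sampling gives polylogarithmic regret with a factor exponential in $\eta$ \citep{wu}, and \citet{wang} removed the eluder dimension from that guarantee. For $K$-armed bandits, \citet{ji26a} obtained nearly tight regret bounds and an $\Omega(\eta K/\epsilon)$ sample complexity. The metric entropy in that problem is already of order at least $K$, so the bound does not show that coverage and entropy must multiply.

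\paragraph{Pessimism and Moment Conditions} The coefficient $D_2^2$ is the bandit version of the transfer coefficient of \citet{xie}, and our selection of a model from a confidence set is in the spirit of their pessimism. Comparisons between $L_q$ and $L_2$ norms under a single distribution are familiar in learning theory \citep{mendelson}. Our coefficient combines the two notions.

\paragraph{Bandits with Expert Advice} Our hard instance uses independent uniform advice with one good expert, as in \citet{kale}. The classical lower bound for realizable contextual bandits loses a factor $\log K$ in the sample size \citep{agarwal}. \citet{chase} removed this loss for expert advice using an adaptive adversary. We need i.i.d.\ contexts, and so give a separate argument. It uses the classical device of truncating a likelihood ratio in a change of measure \citep{lai}.

\section{KL-Regularized Contextual Bandits}\label{sec:cb}

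\subsection{Problem Setup}\label{sec:setup}

The context set $\cX$ and the action set $\cA$ are countable. In each round the learner sees a fresh context $x\sim d_0$, picks an action $a$, and receives a reward $r\in[0,B]$. Given $(x,a)$, the reward is independent of the past and has a fixed law with mean $f^*(x,a)$. The learner knows $\pi_0$ and a class $\cR$ of $[0,B]$-valued functions containing $f^*$. It need not know $d_0$. The objective is
\[
Q(\pi)=\E_{x\sim d_0,\,a\sim\pi(\cdot|x)}\Big[f^*(x,a)-\eta^{-1}\log\frac{\pi(a|x)}{\pi_0(a|x)}\Big].
\]
Write $\pi_f(a|x)\propto\pi_0(a|x)e^{\eta f(x,a)}$ for the Gibbs policy of $f$, and $\pi^*=\pi_{f^*}$. Substituting the formula for $\pi^*$ into $Q$ gives the standard identity
\begin{equation}\label{eq:gap}
\Gap(\pi):=Q(\pi^*)-Q(\pi)=\eta^{-1}\E_{x\sim d_0}\KL\big(\pi(\cdot|x)\,\|\,\pi^*(\cdot|x)\big).
\end{equation}
A policy is $\epsilon$-optimal if its gap is at most $\epsilon$. Hoeffding's lemma gives $\Gap(\pi_0)\le\min\{B,\eta B^2/8\}$, so we assume throughout that $\epsilon\le\min\{B,\eta B^2\}$. An $\epsilon_c$-cover of $\cR$ is a subset $\cF\subseteq\cR$ that approximates each member of $\cR$ within $\epsilon_c$ in supremum norm.

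\paragraph{Coverage conditions} Let $\|h\|_{q,\pi}$ be the $L_q$ norm of $h(x,a)$ under $x\sim d_0$, $a\sim\pi(\cdot|x)$.

\begin{definition}[Moment Coverage]\label{def:cov}
For $q\in[2,\infty]$, $D_q$ is the smallest number such that
\[
\|f-f^*\|_{q,\pi^*}\le D_q\,\|f-f^*\|_{2,\pi_0}\qquad\text{for all }f\in\cR.
\]
Its all-policy version $D_q^\all$ is the supremum of $D_q$ over the choices of $f^*\in\cR$.
\end{definition}

To compare with earlier conditions, let
\[
D^2(x,a)=\sup_{f,g\in\cR}\frac{(f(x,a)-g(x,a))^2}{\|f-g\|_{2,\pi_0}^2},
\]
with $0/0=0$. The data coverage of \citet{zhao24} is $D^2=\sup_{x,a}D^2(x,a)$. The coefficient of \citet{zhao26} is $D_{\pi^*}^2=\E_{\pi^*}D^2(x,a)$. The density-ratio coefficients $C^*$, $C_{\rho_\KL}$ and $C_\GL$ are the suprema of $\pi(a|x)/\pi_0(a|x)$ over $(x,a)$ and, respectively, over $\pi=\pi^*$, over policies with $\E_x\KL(\pi\|\pi_0)\le2\eta B$, and over all policies. Every $\pi_f$ with $f\in\cR$ lies in this KL ball. The definitions therefore give
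\begin{equation}\label{eq:relations}
D_q\le D_q^\all\le D,\qquad D_2^2\le\min\{C^*,D_{\pi^*}^2\},\qquad \max\{C^*,(D_2^\all)^2\}\le C_{\rho_\KL}\le C_\GL.
\end{equation}

\begin{remark}\label{rem:cube}
The difference between $D_q$ and $D$ can be large. Take one context, $\cA=\{\pm1\}^d$, uniform $\pi_0$, and rewards $1/2+\langle\theta,a\rangle$ with $\|\theta\|_1\le1/2$. Then $D^2=D_{\pi^*}^2=d$. Under $\pi^*$ the coordinates of $a$ are independent, and their mean vector has squared norm $\sum_i\tanh^2(\eta\theta_i^*)\le\eta/2$. The sub-Gaussian moment bound then gives $D_q^2=O(q+\eta)$ in every dimension.
\end{remark}

\subsection{Lower Bound}

\begin{theorem}\label{thm:lower}
Let $q\in[2,\infty]$, $H\ge2$, $\epsilon\le1/40$, $\delta\le1/4$ and $\eta\ge40\ell$, with $\ell$ as in \eqref{eq:psi}. For every integer $N\ge H^4$ there is a problem with $B=1$, $|\cR|=N$ and $(D_q^\all)^2\le H$ that has the following property. If an algorithm uses $n$ adaptively collected samples and, for every $f^*\in\cR$, returns an $\epsilon$-optimal policy with probability at least $1-\delta$, then
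\[
n\ge c\,\Psi_q(H)\log(N/\delta),
\]
where $c>0$ is a universal constant. For $q=\infty$ the problem also satisfies $D^2\le H$. For $q=2$ it also satisfies $C_\GL\le H$ and $D_{\pi^*}^2\le H$.
\end{theorem}

\begin{remark}
The case $q=\infty$ shows that the product $\eta^2D^2\log N$ in \eqref{eq:old} is necessary up to the factor $\ell^2$ when $\eta\epsilon\le1$, however many stages the learner uses. Some condition relating $\eta$ to $H$ is needed, because $D_2^2\le C^*\le e^{\eta B}$ in every problem.
\end{remark}

\subsection{The Proposed Algorithm}

Algorithm~\ref{alg} keeps the two sampling stages of TMPS and changes how a reward model is chosen. Among the models that fit the data, it picks one whose own policy is least exposed to large errors. For an integer level $s\ge0$, we measure this exposure by the tail
\[
\tau_s(f,g;x)=\E_{a\sim\pi_f(\cdot|x)}\big(|f(x,a)-g(x,a)|-s/\eta\big)_+ .
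\]
Let $\tau_s(f,g)$ be its mean over $x\sim d_0$, and $\hat\tau_s(f,g)$ its average over the contexts of the first stage. Given a finite set $\cF\subseteq\cR$ of size $N$ and a stage length $n$, put
\begin{equation}\label{eq:param}
L=2\log\frac{4N}\delta,\qquad \xi=\frac{B^2L}{n},\qquad \beta=26\xi,\qquad \kappa_0=\sqrt\xi,\qquad \kappa_s=e^{8s}\eta\xi\quad(s\ge1).
\end{equation}
Let $\cL_j(f)$ be the average of $(f(x,a)-r)^2$ over the samples of stage $j$.

\begin{algorithm}[h]
\caption{Two-Stage Sampling with Tail Selection}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $\eta$, $\pi_0$, $B$, $\cF$, $n$, $\delta$.
\State Collect $n$ samples with $\pi_0$. Set $V_1=\{f\in\cF:\cL_1(f)\le\min_{g\in\cF}\cL_1(g)+\beta\}$.
\State For $f\in V_1$, compute the score $S(f)=\min_{s=0,1,2,\dots}\big\{\kappa_s+\max_{g\in V_1}\hat\tau_s(f,g)\big\}$.
\State Choose $f_1\in\argmin_{f\in V_1}S(f)$.
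\State Collect $n$ samples with $\pi_{f_1}$. Set $V_2=\{f\in V_1:\cL_2(f)\le\min_{g\in V_1}\cL_2(g)+\beta\}$.
\State Choose $f_2\in\argmin_{f\in V_2}S(f)$.
\State \textbf{Output} $\pi_{f_2}$.
\end{algorithmic}
\end{algorithm}

\begin{remark}
Least squares alone is not enough under single-policy coverage. Take one context, noiseless rewards, $\pi_0=(1-2\omega,\omega,\omega)$ with $\omega=e^{-\eta/4}$, and the three rewards $f^*=(\frac12,0,0)$, $g=(\frac12,1,0)$ and $g'=(\frac12,0,1)$. Let $\eta\to\infty$ with $n=o(1/\omega)$. Then $C^*\to1$. With probability tending to one, $g$ fits the first stage exactly and, if $g$ is chosen, $g'$ fits both stages exactly. TMPS may therefore return $\pi_{g'}$, whose gap tends to $3/4$.
\end{remark}

\subsection{Theoretical Guarantees}

\paragraph{Review of previous analysis} \citet{zhao24} bound the gap by $\eta$ times a squared reward error under a Gibbs policy that lies between the output and $\pi^*$. Their first stage makes the reward error at most $1/\eta$ everywhere, so this intermediate policy is within a constant factor of the sampling policy. This step is the source of both the uniform assumption and the cost $\eta^2D^2$.

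\paragraph{Sharper results and analysis}

\begin{theorem}\label{thm:upper}
There is a universal constant $C_0\ge1$ with the following property. Let $q\in[2,\infty]$, $H\ge1$ and $\delta\in(0,1)$. Let $\cF$ be an $\epsilon_c$-cover of $\cR$ with $\epsilon_c\le\min\{B\sqrt{L/n},1/\eta\}$, and let
\[
n\ge C_0\,B^2L\,\Psi_q(H).
\]
\begin{enumerate}[label=(\alph*)]
\item If $D_q^2\le H$, the output of Algorithm~\ref{alg} is $\epsilon$-optimal with probability at least $1-\delta$.
\item If $(D_q^\all)^2\le H$, the same holds for TMPS run on $\cF$, that is, for the choices $f_1\in\argmin_\cF\cL_1$ and $f_2\in\argmin_\cF(\cL_1+\cL_2)$.
\end{enumerate}
\end{theorem}

For a finite class, take $\cF=\cR$. Theorems~\ref{thm:lower} and~\ref{thm:upper} then match up to a universal constant. For an infinite class, one may take $\epsilon_c=\min\{(2C_0\Psi_q(H))^{-1/2},1/\eta\}$ and $n=\lceil C_0B^2L\Psi_q(H)\rceil$.

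\begin{remark}[Comparison with \eqref{eq:old}]
For $2<q<\infty$, the inequality $z\le1+z^{q/(q-2)}$ with $z=H(\eta\epsilon)^{1-2/q}$ gives the additive bound
\[
\Psi_q(H)\le 2\eta/\epsilon+\eta^2H^{q/(q-2)}.
\]
For $q=\max\{2,\log(1/(\eta\epsilon))\}$ we have $\Psi_q(H)\le\eta/\epsilon+e^2\eta^2H$. So \eqref{eq:old} remains true when $D$ is replaced by a single-policy moment of logarithmic order. In Remark~\ref{rem:cube}, this reduces the coverage term from $\eta^2d$ to $O(\eta^2(\eta+q))$. If we keep $D$ itself, the gain for $\eta\epsilon\le1$ is the factor $\log^2(e+\eta\epsilon D^2)$ in the coverage term, and Theorem~\ref{thm:lower} rules out a larger one.
\end{remark}

We describe the two steps of the proof here. The details are in Appendix~\ref{app:upper}.

\paragraph{Part I: A truncated decomposition of the gap} The following inequality needs no pointwise accuracy. Errors below the level $s/\eta$ are charged to the sampling policy, and larger errors are charged linearly.

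\begin{lemma}\label{lem:decomp}
Let $f_1,f_2$ be bounded functions and let $f_3=f^*$. For every $s\ge1$,
\begin{equation}\label{eq:decomp}
\Gap(\pi_{f_2})\le2\eta e^{8s}\,\E_x\Var_{a\sim\pi_{f_1}}(f_2-f^*)+16\sum_{i\ne j}\tau_s(f_i,f_j),
\end{equation}
where the sum is over the six ordered pairs. In addition,
\begin{equation}\label{eq:decomp0}
\Gap(\pi_{f_2})\le\tau_0(f_2,f^*)+\tau_0(f^*,f_2).
\end{equation}
\end{lemma}

\paragraph{Part II: Reduction to the optimal policy} The tails in \eqref{eq:decomp} involve three policies, whereas $D_q$ concerns only $\pi^*$. Suppose for simplicity that $f^*\in\cF$. With high probability $f^*\in V_2$, so $f_1$ and $f_2$ have scores at most $S(f^*)$. Lemma~\ref{lem:decomp} then bounds the gap by a constant times $S(f^*)$. For finite $q$ and $s\ge1$, moment coverage gives
\[
S(f^*)\lesssim e^{8s}\eta\xi+\big(13\sqrt{H\xi}\big)^q(\eta/s)^{q-1}.
\]
A level $s\asymp\ell$ yields the second expression in \eqref{eq:psi}. The level $s=0$ yields the first.

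\subsection{Result under Global and Local Coverage Conditions}

\begin{corollary}\label{cor:local}
Fix any one of the coefficients $C^*$, $C_{\rho_\KL}$, $C_\GL$ and $D_{\pi^*}^2$. Suppose the parameters satisfy the conditions of Theorem~\ref{thm:lower} with $q=2$. Over problems with $B=1$, $|\cR|\le N$ and this coefficient at most $H$, the minimax sample complexity is
\[
\Theta\bigg(\min\Big\{\frac H{\epsilon^2},\ \frac{\eta H}{\epsilon\log H}\Big\}\log\frac N\delta\bigg).
\]
In particular, there is no function $F$ for which $O((\eta/\epsilon+F(\eta,H))\log(N/\delta))$ samples always suffice.
\end{corollary}

For small $\epsilon$, this rate is a factor $\log H$ below the offline lower bound of \citet{zhao26}. Online data therefore help under density-ratio coverage, although they do not make the dependence additive.

\section{Reinforcement Learning from Preference Feedback}\label{sec:pref}

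\subsection{Problem Setup}

The objective is unchanged, but rewards are no longer observed. After seeing $x$, the learner submits two actions $a^1,a^2$. It receives a bit $y$ from the model of \citet{bt},
\[
P_{f^*}(y=1\mid x,a^1,a^2)=\sigma\big(f^*(x,a^1)-f^*(x,a^2)\big),\qquad\sigma(u)=1/(1+e^{-u}).
\]
Adding a function of $x$ to a reward changes neither this law nor the Gibbs policy. We therefore work with the centered rewards $\bar f(x,a)=f(x,a)-\E_{a'\sim\pi_0(\cdot|x)}f(x,a')$.

\begin{definition}[Moment Coverage for Preferences]
$\bar D_q$ and $\bar D_q^\all$ are the coefficients of Definition~\ref{def:cov} for the class $\{\bar f:f\in\cR\}$.
\end{definition}

As before, $\bar D_2^2\le C^*$ and $(\bar D_2^\all)^2\le C_{\rho_\KL}$. The preference version of data coverage in \citet{zhao24} asks that each difference $h$ of two rewards satisfy $|h(x,a)-b(x)|\le D\|\bar h\|_{2,\pi_0}$ for some function $b$. This implies $\bar D_\infty^\all\le2D$.

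We run Algorithm~\ref{alg} with three changes. Each sample uses two actions drawn independently from the current policy, and $\cL_j(f)$ is the average of $-\log P_f(y\mid x,a^1,a^2)$ over stage $j$. The tails are computed from centered rewards. In \eqref{eq:param} we set $\xi=e^BL/n$ and $\beta=4L/n$.

\subsection{Theoretical Guarantees}

\paragraph{Lower bound}

\begin{theorem}\label{thm:lowerpref}
\begin{enumerate}[label=(\alph*)]
\item Theorem~\ref{thm:lower} holds for preference feedback, with $\bar D_q^\all$ in place of $D_q^\all$.
\item Let $B\ge1$, $\eta\ge80$, $\epsilon\le1/\eta$, $\delta\le1/4$ and $N\ge16$. There is a problem with $|\cR|=N$ and $\bar D_\infty^\all\le4$ on which any algorithm that is $\epsilon$-optimal with probability at least $1-\delta$ for every $f^*\in\cR$ needs at least $10^{-4}e^B(\eta/\epsilon)\log(N/\delta)$ comparisons.
\end{enumerate}
\end{theorem}

\paragraph{Upper bound}

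\begin{theorem}\label{thm:upperpref}
Both parts of Theorem~\ref{thm:upper} hold for preference feedback, with $\bar D_q$ and $\bar D_q^\all$ in place of $D_q$ and $D_q^\all$, under the conditions
\[
\epsilon_c\le\min\Big\{\frac14\sqrt{L/n},\ \frac1{2\eta}\Big\},\qquad n\ge C_0\,e^BL\,\Psi_q(H).
\]
\end{theorem}

\begin{remark}
For $B=1$, comparisons and rewards have the same minimax rate, and Corollary~\ref{cor:local} carries over for $C^*$, $C_{\rho_\KL}$ and $C_\GL$. For large $B$, Theorem~\ref{thm:lowerpref}(b) shows that the term $e^B\eta L/\epsilon$ is optimal. We do not claim that the dependence of the coverage term on $B$ is optimal.
\end{remark}

\section{Conclusions and Future Work}

We determined how the sample complexity of online KL-regularized bandits and RLHF depends on coverage. A moment of order above two, taken under the optimal policy, makes the dependence additive. A second moment or a bounded density ratio does not. In both cases two stages are as good as full adaptivity in the worst case.

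Our results are statistical. Algorithm~\ref{alg} searches over pairs of models, and we do not know whether two stages with a regression oracle suffice under single-policy coverage. The lower bounds are worst cases over reward classes, so structured classes may be easier. The exact rates for $N<H^4$ and for $\eta<40\ell$ also remain open.

\appendix

\section{Proofs from Section~\ref{sec:cb}}

Throughout the appendix we write $\gamma=1-2/q\in[0,1]$ and $z=H(\eta\epsilon)^\gamma$. Then $\ell=\log(e+z)\ge1$ and
\[
\Psi:=\Psi_q(H)=\min\Big\{\frac H{\epsilon^2},\ \frac\eta\epsilon\Big(1+\frac z{\ell^{1+\gamma}}\Big)\Big\}.
\]

\subsection{Proof of Theorem~\ref{thm:lower}}

We begin with a testing lemma that serves both kinds of feedback. A context contains independent variables $i\sim\mathrm{Bernoulli}(p)$ and $w\sim\mathrm{Unif}([K]^N)$, and possibly further independent coordinates. Contexts are i.i.d.\ across rounds. After seeing the context, the learner queries one or two actions in $[K]$ and observes a bit. We say that a round \emph{hits} $\theta\in[N]$ if $i=1$ and $w_\theta$ is among the queried actions.

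There are models $0,1,\dots,N$. Given the context and the query, the bit has the same law in models $\theta$ and $0$ unless the round hits $\theta$. If it does, the KL divergence between the two laws is at most $\zeta$ in each direction. Let $\PP_\theta$ be the law of the interaction in model $\theta$, and let $\cH_t$ be generated by the learner's random seed and the first $t$ rounds.

\begin{lemma}\label{lem:test}
Let $K\ge2$, $N\ge K^4$ and $\delta\le1/4$. If there are disjoint events $A_1,\dots,A_N\in\cH_n$ with $\PP_\theta(A_\theta)\ge1-\delta$ for all $\theta\in[N]$, then
\[
n\ge\frac{K\log(N/\delta)}{50\,p\,\zeta}.
\]
\end{lemma}

\begin{proof}
Put $I=np\zeta/K$, and let $E_t^\theta$ be the event that round $t$ hits $\theta$.

\emph{Step 1: the weight of a query.} Fix $v\in[0,\infty)^N$ and let $M_a=\sum_\theta v_\theta\ind\{w_\theta=a\}$. Each $M_a$ has mean $\|v\|_1/K$ and variance at most $\|v\|_2^2/K$. Hence
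\[
\E\max_aM_a\le\|v\|_1/K+\Big(\sum_a\Var M_a\Big)^{1/2}\le\|v\|_1/K+\|v\|_2.
\]
The context of round $t$ is independent of $\cH_{t-1}$, and a query has at most two actions. So every nonnegative $\cH_{t-1}$-measurable vector $v$ satisfies
\begin{equation}\label{eq:hit}
\E_0\sum_\theta v_\theta\ind\{E_t^\theta\}\le2p\,\E_0\big[\|v\|_1/K+\|v\|_2\big].
\end{equation}

\emph{Step 2: the term $\log N$.} Let $\Lambda_t^\theta$ be the likelihood ratio of $\PP_\theta$ to $\PP_0$ on $\cH_t$. Let $T_\theta$ be the first $t$ with $\Lambda_t^\theta>\sqrt N$, or $\infty$ if there is none. Take $v_\theta=N^{-1}\Lambda_{t-1}^\theta\ind\{T_\theta\ge t\}$. Then $\E_0\|v\|_1\le1$ and $\|v\|_\infty\le N^{-1/2}$, so $\E_0\|v\|_2\le N^{-1/4}\le1/K$. Given $\cH_{t-1}$, the context and query of round $t$ have the same law in all models. Thus \eqref{eq:hit} gives
\[
\frac1N\sum_\theta\PP_\theta(T_\theta\ge t,\ E_t^\theta)\le\frac{4p}K .
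\]
Given the past, the context and the query, the increment of $\log\Lambda^\theta$ in round $t$ has $\PP_\theta$-mean at most $\zeta\ind\{E_t^\theta\}$. Summing over $t\le n$ yields
\[
\frac1N\sum_\theta\E_\theta\log\Lambda^\theta_{T_\theta\wedge n}\le4I.
\]
Write $\Lambda=\Lambda^\theta_{T_\theta\wedge n}$. The negative part of $\log\Lambda$ has $\PP_\theta$-mean $\E_0[\Lambda(\log\Lambda)_-]\le1/e$. Therefore
\[
\E_\theta\log\Lambda\ge\tfrac12\PP_\theta(T_\theta\le n)\log N-1/e.
\]
Also $3/4\le\PP_\theta(A_\theta)\le\PP_\theta(T_\theta\le n)+\sqrt N\,\PP_0(A_\theta)$. The events $A_\theta$ are disjoint and $N\ge16$, so the average of $\PP_\theta(T_\theta\le n)$ is at least $1/2$. We conclude that $4I\ge\frac14\log N-1/e\ge\frac19\log N$, that is, $\log N\le36I$.

\emph{Step 3: the term $\log(1/\delta)$.} Apply \eqref{eq:hit} with $v_\theta=1/N$. The chain rule gives $N^{-1}\sum_\theta\KL(\PP_0\|\PP_\theta)\le4I$. By data processing, $\KL(\PP_0\|\PP_\theta)\ge\PP_0(A_\theta^c)\log(1/\delta)-\log2$. Averaging over $\theta$ and using $\log2\le\frac14\log N\le9I$, we get $\frac{15}{16}\log(1/\delta)\le13I$. Together with Step 2, this gives $\log(N/\delta)\le50I$.
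\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Use the contexts $x=(i,w)$ above, $\cA=[K]$, uniform $\pi_0$, and Bernoulli rewards with means
\[
f_\theta(x,a)=\tfrac12+\Delta\,\ind\{i=1,\ a=w_\theta\},\qquad\theta\in[N].
\]
The parameters $K\ge2$, $p\in(0,1]$ and $\Delta\le1/4$ are chosen below. Model $0$ has mean $1/2$ everywhere. Bounding KL by the $\chi^2$ divergence, we may take $\zeta=6\Delta^2$.

\emph{Coverage.} For $\theta\ne\theta'$, the difference $h=f_\theta-f_{\theta'}$ satisfies $|h|\le\Delta\ind\{i=1\}$ and
\[
\|h\|_{2,\pi_0}^2=p(1-1/K)\cdot2\Delta^2/K\ge p\Delta^2/K.
\]
Hence $D^2(x,a)\le(K/p)\ind\{i=1\}$, and
\[
(D_q^\all)^2\le Kp^{-\gamma},\qquad D^2\le K/p,\qquad D_{\pi^*}^2\le K,\qquad C_\GL=K.
\]
All the coverage claims, and the condition $N\ge K^4$, will thus follow from $K\le Hp^\gamma$.

\emph{Separation.} Put $u=\eta\Delta$. With probability at least $p/2$, the context has $i=1$ and $w_\theta\ne w_{\theta'}$. At such a context,
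\[
\sum_a\sqrt{\pi_{f_\theta}(a|x)\pi_{f_{\theta'}}(a|x)}=\frac{K-2+2e^{u/2}}{K-1+e^u}=:\rho.
\]
By \eqref{eq:gap} and Lemma~\ref{lem:elem}(a), the gaps of any policy $\pi$ in the two models satisfy
\begin{equation}\label{eq:sep}
\Gap_\theta(\pi)+\Gap_{\theta'}(\pi)\ge(p/\eta)\log(1/\rho).
\end{equation}
Suppose the right side exceeds $2\epsilon$. Then the events $A_\theta=\{\text{the output is $\epsilon$-optimal for }f_\theta\}$ are disjoint, and Lemma~\ref{lem:test} gives $n\ge K\log(N/\delta)/(300p\Delta^2)$. It remains to arrange this separation with $K\le Hp^\gamma$ and $K/(p\Delta^2)\ge\Psi/324$.

\emph{Case $z\le5$.} Take $K=2\le H$, $p=1$ and $\Delta=10\max\{\sqrt{\epsilon/\eta},\epsilon\}$. We have $\Delta\le1/4$, because $\epsilon\le1/40$ and $\eta\ge40$. Here $1/\rho=\cosh(u/2)$, and both $u/2$ and $(u/2)^2$ are at least $5\eta\epsilon$. By Lemma~\ref{lem:elem}(b), the right side of \eqref{eq:sep} is at least $2.15\epsilon$.

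In this case $\Psi\le6\eta/\epsilon$. If $\eta\epsilon>1$, then also $H\le z\le5$ and $\Psi\le5/\epsilon^2$. Therefore
\[
\frac K{p\Delta^2}=\frac1{50}\min\Big\{\frac\eta\epsilon,\frac1{\epsilon^2}\Big\}\ge\frac\Psi{300}.
\]

\emph{Case $z>5$.} Now $\ell>2$. Also $z\ge\ell^2$, since $z/\log^2(e+z)$ exceeds $1$ at $z=5$ and increases from there. Take
\[
p=\min\{1,\eta\epsilon/\ell\},\qquad\Delta=9\epsilon/p=9\max\{\epsilon,\ell/\eta\}\le1/4,\qquad K=\lfloor Hp^\gamma\rfloor.
\]
Since $Hp^\gamma=\min\{H,z/\ell^\gamma\}$, we have $2\le K\le z\le e^\ell$. Since $u\ge9\ell\ge18$, we get $\rho\le3e^{-u/2}\le e^{-u/4}$. The right side of \eqref{eq:sep} is thus at least $p\Delta/4=9\epsilon/4$. Finally, $K\ge Hp^\gamma/2$ and $z\ge\ell^{1+\gamma}$ give
\[
\frac K{p\Delta^2}\ge\frac{Hp^{1+\gamma}}{162\,\epsilon^2}=\frac1{162}\min\Big\{\frac H{\epsilon^2},\ \frac\eta\epsilon\cdot\frac z{\ell^{1+\gamma}}\Big\}\ge\frac\Psi{324}.\qedhere
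\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Since $\epsilon\le\min\{B,\eta B^2\}$ and $H\ge1$, we have $B^2\Psi\ge1$ and so $n\ge L\ge1$. Fix $f^\circ\in\cF$ within $\epsilon_c$ of $f^*$. Then
\begin{equation}\label{eq:net}
\|f^\circ-f^*\|_\infty\le\min\{\sqrt\xi,1/\eta\},\qquad e^{-2}\pi^*\le\pi_{f^\circ}\le e^2\pi^*.
\end{equation}
The first two lemmas contain all the probability that we need.

\begin{lemma}[Confidence sets]\label{lem:conf}
With probability at least $1-\delta/2$, we have $f^\circ\in V_2\subseteq V_1$ and
\begin{equation}\label{eq:conf}
\|f-f^*\|_{2,\pi_0}\le13\sqrt\xi\quad(f\in V_1),\qquad \E_x\Var_{\pi_{f_1}}(f-f^*)\le169\xi\quad(f\in V_2).
\end{equation}
\end{lemma}

\begin{proof}
Let $e_1(f)=\|f-f^*\|_{2,\pi_0}^2$ and $e_2(f)=\|f-f^*\|_{2,\pi_{f_1}}^2$. The samples of stage 1 are i.i.d., and so are those of stage 2 given stage 1. In stage $j$, the variable
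\[
Z=(f-r)^2-(f^*-r)^2=(f-f^*)(f+f^*-2r)
\]
satisfies $|Z|\le B^2$, $\E Z=e_j(f)$ and $\E Z^2\le4B^2\E Z$. Apply Lemma~\ref{lem:bern} with $M=4B^2$ and $t=L$. Outside an event of probability $4Ne^{-L}\le\delta/2$,
\begin{equation}\label{eq:loss}
\big|\cL_j(f)-\cL_j(f^*)-e_j(f)\big|\le\tfrac12e_j(f)+12\xi\qquad(f\in\cF,\ j=1,2).
\end{equation}
Since $e_j(f^\circ)\le\xi$, the excess loss $\cL_j(f^\circ)-\cL_j(f^*)$ is at most $13.5\xi$. Every excess loss is at least $-12\xi$. As $\beta=26\xi$, it follows that $f^\circ\in V_1$ and then $f^\circ\in V_2$. Each $f\in V_j$ therefore has excess loss at most $39.5\xi$ in stage $j$, so $e_j(f)\le103\xi$. This implies \eqref{eq:conf}.
\end{proof}

\begin{lemma}[Empirical tails]\label{lem:tails}
With probability at least $1-\delta/2$, for all $f,g\in\cF$ and all integers $s\ge0$,
\[
\tau_s(f,g)\le2\hat\tau_s(f,g)+12\kappa_s,\qquad\hat\tau_s(f,g)\le\tfrac32\tau_s(f,g)+6\kappa_s.
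\]
\end{lemma}

\begin{proof}
We use only that $|f-g|\le2B$, $\xi\ge B^2L/n$ and $n\ge L\ge1$. Apply Lemma~\ref{lem:bern} to $Z=\tau_s(f,g;x)\in[0,2B]$ with $M=2B$ and $t=L+s$. Outside an event of probability $\sum_{s\ge0}2N^2e^{-L-s}\le\delta/2$, all $f,g,s$ satisfy
\[
|\hat\tau_s(f,g)-\tau_s(f,g)|\le\tfrac12\tau_s(f,g)+6B(L+s)/n.
\]
For $s=0$ the last term is at most $6\sqrt\xi=6\kappa_0$. For $1\le s<2\eta B$ it is at most $12\eta B^2(L+s)/(sn)\le24\eta\xi\le\kappa_s$. For $s\ge2\eta B$ both tails vanish. Rearranging proves the claim.
\end{proof}

Next we prove the decomposition.

\begin{proof}[Proof of Lemma~\ref{lem:decomp}]
Fix $x$ and restrict to the support of $\pi_0(\cdot|x)$. Put $\nu_i=\pi_{f_i}(\cdot|x)$, $h=f_3-f_2$ and
\[
J=\sum_a\big(\nu_3(a)-\nu_2(a)\big)h(a).
\]
The function $\log(\nu_3/\nu_2)-\eta h$ is constant in $a$, so $\eta J=\KL(\nu_2\|\nu_3)+\KL(\nu_3\|\nu_2)$. By \eqref{eq:gap}, $\Gap(\pi_{f_2})\le\E_xJ$. The bound $J\le\E_{\nu_2}|h|+\E_{\nu_3}|h|$ now proves \eqref{eq:decomp0}. Since the logarithmic mean is at most the arithmetic mean, we also have
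\begin{equation}\label{eq:tri}
\sum_a\frac{(\nu_3-\nu_2)^2}{\nu_2+\nu_3}\le\frac12\sum_a(\nu_3-\nu_2)\log\frac{\nu_3}{\nu_2}=\frac{\eta J}2.
\end{equation}

Let $s\ge1$ and define
\[
\lambda=4s/\eta,\qquad W=\max_{i,j}|f_i-f_j|,\qquad G=\{a:W(a)\le\lambda\},\qquad t_i=\E_{\nu_i}[W\ind_{G^c}].
\]
For each $i$, the triangle inequality gives $W\le\sum_{j\ne i}|f_i-f_j|$. On $G^c$ we have $W\le2(W-2s/\eta)$. Hence
\begin{equation}\label{eq:ti}
t_i\le2\sum_{j:\,j\ne i}\tau_s(f_i,f_j;x).
\end{equation}
Let $m$ be the projection of $\E_{\nu_1}h$ onto $[-\lambda,\lambda]$. On $G$ we have $|h|\le\lambda$, so $|h-m|\le\min\{2\lambda,|h-\E_{\nu_1}h|\}$. On $G^c$ we have $|h-m|\le2W$. Replacing $h$ by $h-m$ does not change $J$. Therefore
\[
J\le J_G+2t_2+2t_3,\qquad J_G:=\sum_{a\in G}|\nu_3-\nu_2|\,|h-m|.
\]

If $\nu_1(G)<1/2$, then $J_G\le4\lambda\le8\lambda\nu_1(G^c)\le8t_1$.

If $\nu_1(G)\ge1/2$, then for $a\in G$ and $i\in\{2,3\}$,
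\[
\nu_i(a)\le\frac{\nu_1(a)e^{\eta(f_i-f_1)(a)}}{\sum_{a'\in G}\nu_1(a')e^{\eta(f_i-f_1)(a')}}\le2e^{8s}\nu_1(a).
\]
The AM--GM inequality and \eqref{eq:tri} then give
\[
J_G\le\sum_{a\in G}\frac{(\nu_3-\nu_2)^2}{\eta(\nu_2+\nu_3)}+\frac\eta4\sum_{a\in G}(\nu_2+\nu_3)(h-m)^2\le\frac J2+\eta e^{8s}\Var_{\nu_1}h.
\]

In both cases $J\le2\eta e^{8s}\Var_{\nu_1}h+8(t_1+t_2+t_3)$. Substitute \eqref{eq:ti} and average over $x$.
\end{proof}

The last lemma chooses the level.

\begin{lemma}\label{lem:level}
Suppose $\xi\Psi\le\alpha^2$ with $0<\alpha\le1/416$. There is an integer $s_*\ge0$ such that $\kappa_{s_*}\le9e^8\alpha\epsilon$ and
\[
\E(Y-s_*/\eta)_+\le416\,\alpha\epsilon
\]
for every random variable $Y\ge0$ with $\|Y\|_q\le26\sqrt{H\xi}$.
\end{lemma}

\begin{proof}
If $\Psi=H/\epsilon^2$, take $s_*=0$. Then $\kappa_0\le\sqrt{H\xi}\le\alpha\epsilon$ and $\E Y\le26\alpha\epsilon$.

Otherwise take $s_*=\lceil\ell/16\rceil$. From $\ell^2\le3e^{\ell/2}$ we get
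\[
e^{\ell/2}\le3(e+z)/\ell^2\le9(1+z/\ell^2)\le9\epsilon\Psi/\eta.
\]
Hence $\kappa_{s_*}\le e^8e^{\ell/2}\eta\xi\le9e^8\alpha^2\epsilon$. Next put $\lambda=s_*/\eta\ge\ell/(16\eta)$. Since $\Psi\ge H\epsilon^{-2/q}(\eta/\ell)^{2-2/q}$,
\[
\|Y\|_q\le26\,\alpha\,\epsilon^{1/q}(\ell/\eta)^{1-1/q}\le416\,\alpha\,\epsilon^{1/q}\lambda^{1-1/q}.
\]
For $q=\infty$ this gives $Y\le\lambda$ almost surely. For $q<\infty$ it gives
\[
\E(Y-\lambda)_+\le\E Y^q/\lambda^{q-1}\le(416\alpha)^q\epsilon\le416\alpha\epsilon.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $C_0=\alpha^{-2}$ for a small universal $\alpha\le1/416$, so that $\xi\Psi\le\alpha^2$. Below, $C_1,C_2,C_3$ are universal constants that do not depend on $\alpha$.

\emph{Part (a).} Work on the events of Lemmas~\ref{lem:conf} and~\ref{lem:tails}, and put $S^\circ=S(f^\circ)$.

We first bound the gap by $S^\circ$. Since $f^\circ\in V_2\subseteq V_1$, both $S(f_1)$ and $S(f_2)$ are at most $S^\circ$. For $f\in\{f_1,f_2,f^\circ\}$, let $s_f$ attain the minimum in $S(f)$; it exists because $\kappa_s\to\infty$. Let $s$ be the largest of these three levels. Then $\kappa_s\le S^\circ$. Tails decrease with the level, so all $f,g\in\{f_1,f_2,f^\circ\}$ satisfy
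\begin{equation}\label{eq:three}
\tau_s(f,g)\le\tau_{s_f}(f,g)\le2\hat\tau_{s_f}(f,g)+12\kappa_{s_f}\le12S^\circ.
\end{equation}
If $s=0$, then \eqref{eq:decomp0}, \eqref{eq:net} and \eqref{eq:three} give
\[
\Gap(\pi_{f_2})\le\tau_0(f_2,f^\circ)+e^2\tau_0(f^\circ,f_2)+2\kappa_0\le(14+12e^2)S^\circ.
\]
If $s\ge1$, note that \eqref{eq:net} implies, for $i=1,2$,
\[
\tau_{s+1}(f_i,f^*)\le\tau_s(f_i,f^\circ),\qquad\tau_{s+1}(f^*,f_i)\le e^2\tau_s(f^\circ,f_i).
\]
Applying \eqref{eq:decomp} at level $s+1$, with \eqref{eq:conf} and \eqref{eq:three}, we obtain
\[
\Gap(\pi_{f_2})\le338e^8\kappa_s+16\cdot6\cdot12e^2S^\circ.
\]
In both cases $\Gap(\pi_{f_2})\le C_1S^\circ$.

We now bound $S^\circ$. For $g\in V_1$, moment coverage, \eqref{eq:conf} and \eqref{eq:net} give
\[
\|g-f^\circ\|_{q,\pi^*}\le13\sqrt{H\xi}+\sqrt\xi\le14\sqrt{H\xi}.
\]
Evaluate the score at the level $s_*$ of Lemma~\ref{lem:level}. By Lemma~\ref{lem:tails} and \eqref{eq:net},
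\[
S^\circ\le7\kappa_{s_*}+\tfrac32e^2\max_{g\in V_1}\E_{\pi^*}\big(|g-f^\circ|-s_*/\eta\big)_+\le C_2\alpha\epsilon.
\]
The gap is thus at most $\epsilon$ once $\alpha\le1/(C_1C_2)$.

\emph{Part (b).} Inequality \eqref{eq:loss} holds with probability at least $1-\delta/2$ for any rule that chooses $f_1$ from the first stage. Comparing the two least-squares solutions with $f^\circ$ gives
\[
e_1(f_1)\le51\xi,\qquad e_1(f_2)+e_2(f_2)\le102\xi.
\]
With $f_3=f^*$, it follows that $\|f_i-f_j\|_{2,\pi_0}\le26\sqrt\xi$ for all $i,j$. By all-policy coverage, $\|f_i-f_j\|_{q,\pi_{f_i}}\le26\sqrt{H\xi}$. Lemma~\ref{lem:level} bounds each of the six tails at level $s_*$ by $416\alpha\epsilon$. Use \eqref{eq:decomp0} if $s_*=0$ and \eqref{eq:decomp} otherwise. In the latter case the variance term is at most $338\kappa_{s_*}$. Hence the gap is at most $C_3\alpha\epsilon$, which is at most $\epsilon$ for $\alpha\le1/C_3$.
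\end{proof}

\subsection{Proof of Corollary~\ref{cor:local}}

\begin{proof}
For $q=2$ we have $z=H\ge2$, so $\Psi_2(H)\asymp\min\{H/\epsilon^2,\eta H/(\epsilon\log H)\}$. By \eqref{eq:relations}, each of the four coefficients is at least $D_2^2$, so Theorem~\ref{thm:upper} gives the upper bound. Each is at most $H$ in the problem of Theorem~\ref{thm:lower}, which gives the lower bound.

For the last claim, fix $H$, $\eta=40\log(e+H)$, $N=\lceil H^4\rceil$ and $\delta=1/4$, and let $\epsilon\to0$. An additive bound would force $H/\log H$ to be at most a universal constant. This fails for large $H$.
\end{proof}

\section{Proofs from Section~\ref{sec:pref}}

\subsection{Proof of Theorem~\ref{thm:lowerpref}}

\begin{proof}
\emph{Part (a).} Use the instance of Theorem~\ref{thm:lower}. Each difference $f_\theta-f_{\theta'}$ has $\pi_0$-mean zero at every context, so centering does not change the coverage bounds. In model $0$ every comparison is a fair bit. In model $\theta$ it is a fair bit unless the round hits $\theta$, in which case its mean is within $\Delta/4$ of $1/2$. Lemma~\ref{lem:test} therefore applies with $\zeta=6\Delta^2$, and the rest of the proof is unchanged.

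\emph{Part (b).} Take $K=2$, $p=1$ and $\Delta=20\sqrt{\epsilon/\eta}\le20/\eta\le1/4$. Add an independent fair bit $k$ to the context. Put $b(1)=B-1/4$ and $b(2)=0$, and define
\[
f_\theta(x,a)=b(a)+\Delta\ind\{a=w_\theta\}\in[0,B].
\]
Model $0$ has reward $b$. Let $\pi_0(\cdot|x)$ be uniform when $k=0$, and proportional to $e^{-\eta b(\cdot)}$ when $k=1$.

For $h=f_\theta-f_{\theta'}$ with $\theta\ne\theta'$, we have $|\bar h|\le2\Delta$. The contexts with $k=0$ and $w_\theta\ne w_{\theta'}$ have probability $1/4$, which gives $\|\bar h\|_{2,\pi_0}^2\ge\Delta^2/4$. So $\bar D_\infty^\all\le4$.

When $k=1$, the policy $\pi_{f_\theta}(a|x)$ is proportional to $e^{\eta\Delta\ind\{a=w_\theta\}}$. The derivation of \eqref{eq:sep}, restricted to these contexts, and Lemma~\ref{lem:elem}(b) give
\[
\Gap_\theta(\pi)+\Gap_{\theta'}(\pi)\ge\frac1{2\eta}\log\cosh(10\sqrt{\eta\epsilon})\ge2.15\epsilon,
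\]
where we used $\eta\epsilon\le1$. The success events are therefore disjoint.

Comparing an action with itself gives a fair bit in every model. Comparing action 1 with action 2 gives a bit with logit $B-1/4$ in model $0$, and logit $B-1/4\pm\Delta$ in model $\theta$. The reverse order is symmetric. The KL divergence between two such bits is a Bregman divergence of $u\mapsto\log(1+e^u)$, whose second derivative is at most $e^{-u}$. Both logits are at least $B-1/2$, so this divergence is at most $\frac12e^{1/2-B}\Delta^2\le e^{-B}\Delta^2$. Lemma~\ref{lem:test} with $\zeta=400e^{-B}\epsilon/\eta$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upperpref}}

\begin{proof}
Since $e^B\ge B^2$, we again have $n\ge L$ and $\xi\ge B^2L/n$. Let $f^\circ\in\cF$ be within $\epsilon_c$ of $f^*$. Centering changes no Gibbs policy, likelihood or gap. After centering, $f^\circ$ and $f^*$ differ by at most $2\epsilon_c$, so \eqref{eq:net} holds. Any two centered rewards differ by at most $2B$, so Lemma~\ref{lem:tails} holds. Lemmas~\ref{lem:decomp} and~\ref{lem:level} do not involve the feedback. It remains to replace \eqref{eq:loss}, which we do by the standard Hellinger analysis of maximum likelihood \citep{zhang}.

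Let $e_j(f)=\E_x\Var(f-f^*)$, where the variance is over the sampling policy of stage $j$. In particular $e_1(f)=\|\bar f-\bar f^*\|_{2,\pi_0}^2$. Expectations for stage 2 are conditional on stage 1. Put
\[
d_j(f)=\E_{x,a^1,a^2}\sum_y\Big(\sqrt{P_f(y|x,a^1,a^2)}-\sqrt{P_{f^*}(y|x,a^1,a^2)}\Big)^2.
\]
The two actions are i.i.d.\ given $x$, so the logits of $f$ and $f^*$ have mean squared difference $2e_j(f)$. Lemma~\ref{lem:elem}(c) gives $d_j(f)\ge e^{-B}e_j(f)/20$. Moreover,
\[
\E\exp\Big(-\frac n2\big(\cL_j(f)-\cL_j(f^*)\big)\Big)=\big(1-d_j(f)/2\big)^n\le e^{-nd_j(f)/2}.
\]
The function $\log\sigma$ is 1-Lipschitz, so $|\log(P_{f^*}/P_{f^\circ})|\le2\epsilon_c\le1/2$. Hence $\chi^2(P_{f^*}\|P_{f^\circ})\le(e^{2\epsilon_c}-1)^2\le16\epsilon_c^2\le L/n$, and
\[
\E\exp\big(n(\cL_j(f^\circ)-\cL_j(f^*))\big)\le(1+L/n)^n\le e^L.
\]
Apply Markov's inequality to both displays. Outside an event of probability $2(N+1)e^{-L}\le\delta/2$, for all $f\in\cF$ and $j=1,2$,
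\[
\cL_j(f)-\cL_j(f^*)\ge\frac{e^{-B}}{20}e_j(f)-\frac{2L}n,\qquad\cL_j(f^\circ)-\cL_j(f^*)\le\frac{2L}n.
\]

With $\beta=4L/n$, these inequalities give $f^\circ\in V_2$ and $e_j(f)\le160\xi$ for $f\in V_j$. This is the conclusion of Lemma~\ref{lem:conf} for centered rewards. For the maximum-likelihood choices in part (b), they give $e_1(f_1)\le80\xi$ and $e_1(f_2)+e_2(f_2)\le160\xi$. The proof of Theorem~\ref{thm:upper} only needs these errors to be at most $169\xi$, so both of its parts apply to the centered rewards.
\end{proof}

\section{Auxiliary Lemmas}

\begin{lemma}\label{lem:bern}
Let $\hat Z$ be the average of $n$ independent copies of $Z$, where $|Z|\le M$ and $\E Z^2\le M\,\E Z$. For $t>0$, with probability at least $1-2e^{-t}$,
\[
|\hat Z-\E Z|\le\tfrac12\E Z+3Mt/n.
\]
\end{lemma}

\begin{proof}
Since $|Z-\E Z|\le2M$, Bernstein's inequality bounds the deviation by $\sqrt{2t\Var(Z)/n}+4Mt/(3n)$ with this probability. The square root is at most $\frac12\E Z+Mt/n$.
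\end{proof}

\begin{lemma}\label{lem:elem}
\begin{enumerate}[label=(\alph*)]
\item For distributions $\nu,P,P'$, we have $\KL(\nu\|P)+\KL(\nu\|P')\ge-2\log\sum_a\sqrt{P(a)P'(a)}$.
\item For $y\ge0$, we have $\log\cosh y\ge0.43\min\{y,y^2\}$.
\item For $u,u'\in[-B,B]$,
\[
\big(\sqrt{\sigma(u)}-\sqrt{\sigma(u')}\big)^2+\big(\sqrt{\sigma(-u)}-\sqrt{\sigma(-u')}\big)^2\ge e^{-B}(u-u')^2/40.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The left side equals $-2\E_\nu\log(\sqrt{PP'}/\nu)$. Apply Jensen's inequality.

(b) The function $\log\cosh y$ vanishes at $0$, is convex in $y$, and is concave in $y^2$. It is therefore at least $\min\{y,y^2\}\log\cosh1$, and $\log\cosh1>0.43$.

(c) Write $(\sqrt{\sigma(u)},\sqrt{\sigma(-u)})=(\sin\varphi(u),\cos\varphi(u))$ with $\varphi(u)=\arctan e^{u/2}$. On $[-B,B]$ we have $\varphi'(u)=1/(4\cosh(u/2))\ge e^{-B/2}/4$. A chord of the unit circle is at least $2/\pi$ times the shorter arc. So the left side is at least $e^{-B}(u-u')^2/(4\pi^2)$, and $4\pi^2<40$.
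\end{proof}

\end{document}
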